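\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$ \emph{#1}}

\title{The exact exponent of min-plus approximation for stable\\
linear-quadratic problems with affine switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-plus methods, such as the Tropical Dynamic Programming algorithm of Akian,
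Chancelier and Tran, approximate the value function of a switched
linear-quadratic problem by a minimum of quadratic functions. Let the state have
dimension $n$, let $M$ switches act on the affine terms of the dynamics and of
the costs, and let the closed loop contract at rate $\rho<1$. Classical arguments
show that $O(\eps^{-\min(s,n/2)})$ functions give accuracy $\eps$ on a cube, where
$s=\log M/\log(1/\rho)$.

We prove that, for fixed $n,M,\rho$, the worst case over all horizons and all
bounded, possibly time-dependent, data is $\Theta(\eps^{-\gamma_s(n)})$. The
exponent solves the delay equation $2\gamma_s(n)=s+\gamma_s(n-s)$ and is smaller
than both $s$ and $n/2$ as soon as $n>s$. For instance, it equals $1-2^{-n}$ when
$M=2$ and $\rho=1/2$. The lower bound holds for arbitrary quadratic functions,
hence for every way of choosing the trial points. Trial points computed by linear
programming attain it up to a polynomial factor in the horizon. When the switch
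also acts on the quadratic terms, we obtain upper and lower bounds of the same
form, which do not match.
\end{abstract}

\section{Introduction}

We consider a deterministic control problem in discrete time with horizon $T$.
The decision at time $t$ consists of a continuous control $u_t\in\R^m$ and of a
\emph{switch} $v_t$, taken in a set $\V$ with $M\geq2$ elements. Starting from
$x_0\in\R^n$, one solves
\begin{equation}\label{eq:problem}
 \min_{u,v}\ \sum_{t=0}^{T-1}c_t^{v_t}(x_t,u_t)+\psi(x_T)
 \qquad\text{s.t.}\qquad x_{t+1}=f_t^{v_t}(x_t,u_t).
\end{equation}
The value of this problem is $V_0(x_0)$, where the value functions are given by
\begin{equation}\label{eq:bellman}
 V_T=\psi,\qquad V_t=\B_t(V_{t+1}),\qquad \B_t=\min_{v\in\V}\B_t^v,\qquad
 \B_t^v(\phi)=\min_{u}\ c_t^v(\cdot,u)+\phi\big(f_t^v(\cdot,u)\big).
\end{equation}
With affine dynamics and convex quadratic costs, each sequence of switches
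contributes one quadratic function, and $V_0$ is the minimum of these $M^T$
functions. Min-plus methods, which go back in this setting to
McEneaney~\cite{Mc}, try to keep only a few of them.

In~\cite{ACT}, Akian, Chancelier and Tran introduced Tropical Dynamic Programming
(TDP), which contains a discrete time version of a randomized method of
Qu~\cite{QuCDC}. At each iteration an \emph{Oracle} supplies one trial point per
time step, and a \emph{selection function} adds one quadratic function per time
step. They prove almost sure convergence, without a rate; the convergence result
of the sequel~\cite{ACT2} is also asymptotic. Their numerical
scheme~\cite[Section~6]{ACT} replaces a constrained control by $M$ discrete
values. The resulting switch changes the affine terms of the problem and leaves
the quadratic terms untouched. We call such problems \emph{affinely switched}, and
we ask how fast TDP can converge on them, with the best Oracle and the best
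selection function. As an iteration adds a single function at time $0$, the first
task is to find how many quadratic functions are needed to approximate $V_0$
within $\eps$.

Two upper bounds are available. If the closed loop contracts at rate $\rho<1$,
then only the first $\log(1/\eps)/\log(1/\rho)+O(1)$ switches matter. This leaves
$O(\eps^{-s})$ functions, where
\begin{equation}\label{eq:s}
 s=\frac{\log M}{\log(1/\rho)} .
\end{equation}
This count is the \emph{curse of complexity}. Exponential convergence in the
horizon, on which it rests, was established for switched problems by Zhang, Hu
and Abate~\cite{ZHA} in discrete time and by Qu~\cite{QuSICON} in continuous
time. On the other hand, $V_0$ is semiconcave, and the theorems of
Dudley~\cite{Du} and of Bronshteyn and Ivanov~\cite{BI} on polytopes give
$O(\eps^{-n/2})$ functions. Gaubert, McEneaney and Qu~\cite{GMQ} showed that this
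\emph{curse of dimensionality} is real for nondegenerate $C^2$ functions
approximated by quadratics with a prescribed Hessian, and they asked to what
extent max-plus methods can attenuate it. Their estimate does not involve $M$ or
$\rho$, and it does not apply to finite minima of quadratics, which are in general
not smooth. To our knowledge, $\min(s,n/2)$ was the best exponent known.

We determine the exact exponent. Let $\gamma_s$ be the function which is affine
between consecutive integers and satisfies
\begin{equation}\label{eq:gamma}
 \gamma_s(x)=x\quad\text{for }x\leq0,\qquad\qquad
 2\gamma_s(l)=s+\gamma_s(l-s)\quad\text{for every integer }l\geq0 .
\end{equation}
It equals $n/2$ at integers $n\leq s$, and it is smaller than $\min(s,n/2)$ at
integers $n>s$. For example,
\begin{equation}\label{eq:closed}
 \gamma_s(n)=s\Big(1-\Big(\frac{s}{s+1}\Big)^{n}\Big)\ \text{ if }s\leq1,
 \qquad
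 \gamma_s(n)=s\big(1-2^{-n/s}\big)\ \text{ if $s$ is an integer dividing $n$}.
\end{equation}
Our results concern uniform approximation on the cube $[-1,1]^n$, for affinely
switched problems with bounded data and a contracting closed loop
(Assumption~\ref{as:affine}). Constants depend on $n$, $M$, $\rho$ and the bound on
the data, but not on $T$.

\smallskip
\noindent$\bullet$ For every such problem, $O(\eps^{-\gamma_s(n)})$ quadratic
functions suffice (Theorem~\ref{th:upper}).

\noindent$\bullet$ For every small $\eps$, there is such a problem, with
time-dependent data and horizon $O(\log(1/\eps))$, which requires
$\Omega(\eps^{-\gamma_s(n)})$ quadratic functions, whatever their Hessians
(Theorem~\ref{th:lower}). Thus the exponent $n/2$ occurs exactly when
$M\geq\rho^{-n}$, and the exponent $s$ never occurs.

\noindent$\bullet$ With an Oracle that only solves linear programs, TDP reaches
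and certifies accuracy $\eps$ in $O(T(T/\eps)^{\gamma_s(n)})$ iterations
(Theorem~\ref{th:oracle}). The uniform draws of~\cite{ACT} can require
$\Omega(\eps^{-n})$ iterations when $M\geq2n+1$ (Example~\ref{ex:uniform}).
\smallskip

The upper bounds come from a packing theorem for affine functions whose slopes
have small covering numbers. Its proof uses three known ideas. The first is to
separate points through $x+p$, where $p$ is a subgradient at $x$, as
in~\cite{Du,BI} and in Minty's parametrization~\cite{Mi}. The second is to analyse
a greedy scheme by a packing argument, as Kamenev did for nonsmooth convex
bodies~\cite{Ka1}; see also~\cite{Ka2} for planar bodies with smaller orders of
approximation. The third is to pair a cap of a convex body with a polar cap. It is
due to Arya, Arya, da Fonseca and Mount~\cite{AAFM}, who sort caps by volume and
pack them either in the body or in its polar. Volumes alone do not
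give~\eqref{eq:gamma}. We keep all the axes of each cap, and we pack along
$x+\lambda p$ for $n+1$ values of $\lambda$.

Section~\ref{sec:notations} states the assumptions and the elementary properties
of $\gamma_s$. Section~\ref{sec:packing} proves the packing theorem, and
Section~\ref{sec:upper} applies it to TDP. Section~\ref{sec:lower} builds the
matching example. Section~\ref{sec:homogeneous} treats switches that also act on
the quadratic terms, as in~\cite[Section~5]{ACT}.

\section{Notations and definitions}\label{sec:notations}

The following conventions hold in the whole paper.

\noindent$\bullet$ $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm,
$\Ball$ the closed unit ball, and $x_+=\max(x,0)$.

\noindent$\bullet$ A \emph{quadratic function} is any polynomial of degree at most
two.

\noindent$\bullet$ $X\lesssim Y$ means $X\leq CY$, where $C$ depends only on the
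fixed parameters of the statement at hand, and never on $\eps$ or $T$.
\smallskip

Problem~\eqref{eq:problem} is \emph{affinely switched} if
\[
 f_t^v(x,u)=A_tx+B_tu+b_t^v,\qquad
 c_t^v(x,u)=x^\top Q_tx+u^\top D_tu+2\ps{g_t^v}{x}+r_t^v,\qquad
 \psi(x)=x^\top Q_Tx,
\]
with symmetric matrices $Q_t\succeq0$ and $D_t\succ0$. The Riccati matrices $P_t$
and the closed loop matrices $\bar A_t$ then do not depend on the switches. With
$G_t=B_tD_t^{-1}B_t^\top$, they are given by
\[
 P_T=Q_T,\qquad \bar A_t=(I+G_tP_{t+1})^{-1}A_t,\qquad
 P_t=Q_t+A_t^\top P_{t+1}\bar A_t .
\]
We fix $n\geq1$, $M\geq2$, $\rho\in(0,1)$ and $L\geq1$. Except in
Section~\ref{sec:homogeneous}, the number $s$ attached to a control problem is
given by~\eqref{eq:s}.

\begin{assumption}\label{as:affine}
The problem is affinely switched, with states in $\R^n$ and $M$ switches. All the
numbers $\|P_t\|$, $\|G_t\|$, $|b_t^v|$, $|g_t^v|$ are at most $L$, and
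\[
 \|\bar A_{t+j-1}\cdots\bar A_t\|\leq L\rho^j\qquad\text{for }0\leq t<t+j\leq T .
\]
\end{assumption}

\begin{remark}
Contraction is automatic when $cI\preceq Q_t\preceq P_t\preceq C I$ for all $t$,
with $0<c<C$. Indeed,
$\bar A_t^\top P_{t+1}\bar A_t\preceq P_t-Q_t\preceq(1-c/C)P_t$, so that one can
take $\rho=\sqrt{1-c/C}$ and $L$ large enough. This covers the discretized
problems solved numerically in~\cite[Section~6]{ACT}.
\end{remark}

\begin{definition}
We denote by $\cN(\eps)$ the least $N$ for which there are quadratic functions
$\phi_1,\dots,\phi_N$ with $|V_0-\min_i\phi_i|\leq\eps$ on $[-1,1]^n$.
\end{definition}

We now recall the min-plus version of TDP~\cite[\S6.4]{ACT}. It maintains finite
sets $F_t^k$, with $F_t^0=\emptyset$, and the approximations
$V_t^k=\min_{\phi\in F_t^k}\phi$. Iteration $k\geq0$ has two phases.

\noindent-- The Oracle returns trial points $x_0^k,\dots,x_{T-1}^k$.

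\noindent-- One sets $F_T^{k+1}=\{\psi\}$. Then, for $t=T-1,\dots,0$, one sets
$F_t^{k+1}=F_t^k\cup\{\phi_t^{k+1}\}$, where $\phi_t^{k+1}$ has the least value at
$x_t^k$ among the functions $\B_t^v(\phi)$, $v\in\V$, $\phi\in F_{t+1}^{k+1}$.
Ties are broken by a fixed rule.

Since $\B_t$ commutes with minima, the new function is \emph{valid} and
\emph{tight}, that is,
\begin{equation}\label{eq:tight}
 \phi_t^{k+1}\geq\B_t(V_{t+1}^{k+1})\geq V_t,\qquad
 \phi_t^{k+1}(x_t^k)=\B_t(V_{t+1}^{k+1})(x_t^k).
\end{equation}
In~\cite{ACT} the problem is first made homogeneous by adding a coordinate $y$.
A trial point $(x,y)$ with $y\neq0$ there corresponds to the trial point $x/y$
here.

We end this section with the properties of the exponent. When $s$ is clear we
write $\gamma=\gamma_s$, and we denote the slopes of $\gamma$ by
$a_l=\gamma(l)-\gamma(l-1)$.

\begin{lemma}\label{le:gamma}
For every $s>0$, Equation~\eqref{eq:gamma} defines a unique function. It is
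increasing and concave, with $a_0=1$ and $\frac12\geq a_1\geq a_2\geq\dots>0$. For
an integer $n\geq1$, we have $\gamma(n)=n/2$ if $n\leq s$, and
$\gamma(n)<\min(s,n/2)$ if $n>s$. Moreover $\gamma(n)\to s$ as $n\to\infty$, and
\eqref{eq:closed} holds.
\end{lemma}

\begin{proof}
Write $s=q+f$ with $q$ an integer and $0\leq f<1$. Then
$\gamma(l-s)=(1-f)\gamma(l-q)+f\gamma(l-q-1)$. If $q=0$, the recursion reads
$(1+s)\gamma(l)=s+s\gamma(l-1)$, which gives $a_l=(s/(s+1))^l$ for $l\geq0$. If
$q\geq1$, the recursion is explicit and
\[
 a_l=1\quad(l\leq0),\qquad 2a_l=(1-f)a_{l-q}+fa_{l-q-1}\quad(l\geq1).
\]
Hence $a_1=1/2$, and the $a_l$ are positive and non-increasing by induction.

We have $\gamma(n-s)=n-s$ if $n\leq s$, and $\gamma(n-s)<n-s$ otherwise. This
gives the comparison with $n/2$. The inequality $\gamma(n-s)<\gamma(n)$ gives
$\gamma(n)<s$, and passing to the limit in~\eqref{eq:gamma} gives
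$\gamma(n)\to s$. The first formula in~\eqref{eq:closed} follows by summing the
$a_l$, and the second one from $s-\gamma(l)=\frac12(s-\gamma(l-s))$.
\end{proof}

The next lemma is where the delay equation is used. Its first part serves the
upper bound and its second part the lower bound. Set
\[
 \mu(\alpha,\theta)=\min\big(\alpha,(\theta-\alpha)_+\big).
\]

\begin{lemma}\label{le:two}
Let $s>0$ and let $d\geq1$ be an integer.
\begin{enumerate}
\item[(a)] For all $\alpha_1,\dots,\alpha_d\in[0,1]$, there is
$\theta\in\{a_0,\dots,a_d\}$ such that
\[
 s(1-\theta)+\sum_{j=1}^d\mu(\alpha_j,\theta)\leq\gamma(d).
\]
\item[(b)] For every $\theta\in[0,1]$, we have
$\sum_{j=1}^d\min\big(a_j,(2a_j-\theta)_+\big)\leq s(1-\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Proof of (a).} We may assume $\alpha_1\geq\dots\geq\alpha_d$. Put
$\sigma_i=\alpha_1+\dots+\alpha_i$ and $e_i=\sigma_i-\gamma(i)$ for
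$0\leq i\leq d$, and choose $l$ for which $e_l$ is maximal. Let $\theta=a_k$ with
$k=\max(0,\lceil l-s\rceil)$. This is a supergradient of $\gamma$ at $l-s$. Hence
$\gamma(i)\leq\gamma(l-s)+\theta(i-l+s)$ for every $i$, which by~\eqref{eq:gamma}
reads
\begin{equation}\label{eq:super}
 s(1-\theta)+(l-i)\theta\leq2\gamma(l)-\gamma(i).
\end{equation}
Take $i=\min(l,\#\{j:\alpha_j\geq\theta\})$. The term $\mu(\alpha_j,\theta)$
vanishes for $j\leq i$. It is at most $\theta-\alpha_j$ for $i<j\leq l$, and at
most $\alpha_j$ for $j>l$. Therefore
\[
 \sum_j\mu(\alpha_j,\theta)\leq(l-i)\theta+\sigma_i-2\sigma_l+\sigma_d .
\]
With~\eqref{eq:super}, the quantity in (a) is at most
$\gamma(d)+e_i+e_d-2e_l\leq\gamma(d)$.

\step{Proof of (b).} The $j$-th term equals $(2a_j-\theta)_+-(a_j-\theta)_+$. Let
$l$ be the number of $j\in\{1,\dots,d\}$ with $2a_j>\theta$. By~\eqref{eq:gamma},
\[
 \sum_{j=1}^d(2a_j-\theta)_+=2\gamma(l)-l\theta
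 =s(1-\theta)+\gamma(l-s)-\theta(l-s).
\]
It remains to note that $\gamma(x)-\theta x\leq\sum_{j=1}^d(a_j-\theta)_+$ for
every real $x\leq d$. For $x\leq0$ the left-hand side is non-positive, and for
$x\geq0$ it is the integral of $\gamma'-\theta$ over $[0,x]$.
\end{proof}

\section{Counting tight and valid functions}\label{sec:packing}

No control problem appears in this section. We bound the length of a sequence of
functions which are tight and valid for a common target, when each one improves
the previous ones by $\eps$ at its trial point.

\begin{definition}
A sequence $(x_i,\phi_i)_{1\leq i\leq N}$ of points and functions is
\emph{$\eps$-improving} if
\[
 \phi_i(x_i)\leq\phi_j(x_i)\quad\text{for all }i,j,\qquad
 \phi_i(x_i)+\eps\leq\phi_j(x_i)\quad\text{for all }j<i .
\]
\end{definition}

This property is preserved when the same function is subtracted from all the
$\phi_i$. In the rest of the section, we fix $d\geq1$, $s>0$ and $R\geq1$. We
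consider, for some $\eps\in(0,1)$, an $\eps$-improving sequence in $\R^d$ such
that
\begin{equation}\label{eq:affine}
 \phi_i(x)=\phi_i(0)-\ps{p_i}{x},\qquad |x_i|\leq R,\qquad |p_i|\leq R .
\end{equation}
Adding the inequalities at $x_i$ and at $x_j$ gives
\begin{equation}\label{eq:sep}
 \ps{x_i-x_j}{p_i-p_j}\geq\eps\qquad\text{for }i\neq j .
\end{equation}
We first show that the pairs $(x_i,p_i)$ can be replaced by products of an
ellipsoid and of a multiple of its polar, without losing monotonicity. We use
John's theorem~\cite{Jo}: for every convex body $\Sigma\subset\R^d$, there are a
point $y$ and an ellipsoid $E$ centered at $0$ with
$y+E\subset\Sigma\subset y+dE$. The polar $E^\circ$ has the same axes as $E$, with
reciprocal semi-axes.

\begin{lemma}\label{le:boxes}
Let $\tau=\eps/(24(d+1))$ and $\Omega=(R+1)\Ball$. There are points $y_i$ and
centered ellipsoids $E_i$, with $y_i+E_i\subset\Omega$ and with semi-axes in
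$[\tau/(2dR),R+1]$, which have the following property. Set
$E_i'=\frac{\tau}{2d}E_i^\circ$ and
\[
 \Pi_i=\big(y_i+\tfrac12E_i\big)\times\big(p_i+\tfrac12E_i'\big).
\]
If $i\neq j$, $(x,p)\in\Pi_i$ and $(x',p')\in\Pi_j$, then $\ps{x-x'}{p-p'}>0$.
\end{lemma}

\begin{proof}
\step{Choice of the ellipsoids.} Set $\Psi=-\min_j\phi_j$ and
$\Delta_i=\Psi+\phi_i$. The function $\Delta_i$ is convex, non-negative and
$2R$-Lipschitz, and it vanishes at $x_i$. The convex body
$\Sigma_i=\{x\in\Omega:\Delta_i(x)\leq\tau\}$ thus contains the ball of radius
$\tau/(2R)$ centered at $x_i$. John's theorem gives
$y_i+E_i\subset\Sigma_i\subset y_i+dE_i$, and the bounds on the semi-axes follow.

\step{Approximate subgradients.} Let $\pi\in E_i'$. Since
$\Sigma_i-x_i\subset2dE_i$, we have $|\ps{\pi}{z-x_i}|\leq\tau$ for
$z\in\Sigma_i$. If $z\in\Omega\setminus\Sigma_i$, write $z-x_i=t(z'-x_i)$ with
$t>1$, $z'\in\Sigma_i$ and $\Delta_i(z')=\tau$. By convexity,
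$\Delta_i(z)\geq t\tau\geq\ps{\pi}{z-x_i}$. In both cases
$\ps{\pi}{z-x_i}\leq\Delta_i(z)+\tau$. Hence, for $x\in\Sigma_i$, $p=p_i+\pi$ and
$z\in\Omega$,
\[
 \Psi(z)-\Psi(x)-\ps{p}{z-x}
 =\Delta_i(z)-\ps{\pi}{z-x_i}-\Delta_i(x)+\ps{\pi}{x-x_i}\geq-3\tau .
\]
Adding this inequality to the one with the roles of $i$ and $j$ exchanged, we
obtain
\begin{equation}\label{eq:Theta}
 \Theta(x,x';p,p'):=\ps{x-x'}{p-p'}+6\tau\geq0
\end{equation}
for all $x\in\Sigma_i$, $x'\in\Sigma_j$, $p\in p_i+E_i'$ and $p'\in p_j+E_j'$.

\step{Conclusion.} If an affine function $\omega$ is non-negative on $c+U$, where
$U=-U$, then $|\omega(c+\zeta)-\omega(c)|\leq t\,\omega(c)$ for $\zeta\in tU$,
$t>0$. The function $\Theta$ is affine in $(x,x')$ and affine in $(p,p')$. We
apply this observation twice with $U=E_i\times E_j$, and then once with
$U=E_i'\times E_j'$. For $(x,p)\in\Pi_i$ and $(x',p')\in\Pi_j$, this gives
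\begin{align*}
 \Theta(x_i,x_j;p_i,p_j)&\leq(d+1)\,\Theta(y_i,y_j;p_i,p_j)\\
 &\leq2(d+1)\,\Theta(x,x';p_i,p_j)\leq4(d+1)\,\Theta(x,x';p,p').
\end{align*}
By~\eqref{eq:sep}, the left-hand side is larger than $\eps=24(d+1)\tau$. Hence
$\Theta(x,x';p,p')>6\tau$, as required.
\end{proof}

\begin{theorem}[Packing theorem]\label{th:packing}
Let $\eps\in(0,1)$, and let $(x_i,\phi_i)_{1\leq i\leq N}$ be an $\eps$-improving
sequence in $\R^d$ satisfying~\eqref{eq:affine}. Assume that, for every
$\delta\in(0,1]$, the set $\{p_1,\dots,p_N\}$ is covered by at most $R\delta^{-s}$
balls of radius $\delta$. Then
\[
 N\leq C(d,s,R)\,\eps^{-\gamma_s(d)} .
\]
\end{theorem}

\begin{proof}
\step{Disjoint sets.} For $\lambda\geq1$, consider the convex sets
\[
 Z_i=y_i+\lambda p_i+\tfrac12E_i+\big(\tfrac\lambda2E_i'\cap\Ball\big).
\]
Each point of $Z_i$ has the form $x+\lambda p$ with $(x,p)\in\Pi_i$. An equality
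$x+\lambda p=x'+\lambda p'$ implies $\ps{x-x'}{p-p'}\leq0$. By
Lemma~\ref{le:boxes}, the $Z_i$ are therefore pairwise disjoint. Moreover
$Z_i\subset\lambda p_i+(R+2)\Ball$. By the covering assumption with
$\delta=1/\lambda$, their union is covered by at most $R\lambda^s$ balls of radius
$R+3$. Thus
\begin{equation}\label{eq:volumes}
 \sum_{i=1}^N\operatorname{vol}(Z_i)\lesssim\lambda^s .
\end{equation}

\step{Their volumes.} Let $h_{i1},\dots,h_{id}$ be the semi-axes of $E_i$. Along
the $j$-th axis, $Z_i$ contains a segment centered at $y_i+\lambda p_i$, of
half-length
\[
 \max\Big(\frac{h_{ij}}2,\ \min\Big(1,\frac{\lambda\tau}{4d\,h_{ij}}\Big)\Big).
\]
It contains the convex hull of these $d$ orthogonal segments. As
$\eps\lesssim h_{ij}\lesssim1$, there is $\alpha_{ij}\in[0,1]$, independent of
$\lambda$, with $\eps^{\alpha_{ij}}\lesssim h_{ij}\lesssim\eps^{\alpha_{ij}}$. Take
$\lambda=\eps^{\theta-1}$ with $\theta\in[0,1]$. Up to a constant factor, the
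half-length above is
\[
 \max\big(\eps^{\alpha_{ij}},\min(1,\eps^{\theta-\alpha_{ij}})\big)
 =\eps^{\mu(\alpha_{ij},\theta)} .
\]
Equation~\eqref{eq:volumes} then gives
\begin{equation}\label{eq:sum}
 \sum_{i=1}^N\eps^{\,s(1-\theta)+\sum_j\mu(\alpha_{ij},\theta)}\lesssim1
 \qquad\text{for every }\theta\in[0,1].
\end{equation}

\step{Conclusion.} Add the inequalities~\eqref{eq:sum} for
$\theta=a_0,\dots,a_d$. By Lemma~\ref{le:two}(a), each index $i$ contributes at
least $\eps^{\gamma(d)}$. Hence $N\eps^{\gamma(d)}\lesssim1$.
\end{proof}

\section{Upper bounds: choosing the trial points in the affinely switched
framework}\label{sec:upper}

For a sequence of switches $w=(v_t,\dots,v_{T-1})$, set
$\phi_t^w=\B_t^{v_t}\cdots\B_{T-1}^{v_{T-1}}(\psi)$, and let $\F_t$ be the set of
these functions. Then $V_t=\min_{\phi\in\F_t}\phi$ and $F_t^k\subset\F_t$.

\begin{lemma}\label{le:structure}
There are constants $R$ and $C$, which can be computed from $n,M,\rho,L$, such
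that the following holds under Assumption~\ref{as:affine}.
\begin{enumerate}
\item[(a)] Every optimal trajectory starting in $[-1,1]^n$ stays in $[-R,R]^n$.
\item[(b)] For every $t$ and every $\eps\in(0,1)$, an $\eps$-improving sequence
with points in $[-R,R]^n$ and functions in $\F_t$ has at most
$C\eps^{-\gamma_s(n)}$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:riccati} in the appendix,
$\phi_t^w(x)=x^\top P_tx+2\ps{p_t^w}{x}+\phi_t^w(0)$, with
\[
 p_t^w=\sum_{j=0}^{T-t-1}(\bar A_{t+j-1}\cdots\bar A_t)^\top
 \big(g_{t+j}^{v_{t+j}}+\bar A_{t+j}^\top P_{t+j+1}b_{t+j}^{v_{t+j}}\big).
\]
The term of index $j$ depends only on $v_{t+j}$, and its norm is $\lesssim\rho^j$.
Hence $|p_t^w|\lesssim1$, and two sequences with the same first $j$ switches have
vectors $p_t^w$ at distance $\lesssim\rho^j$. As $M^j=\rho^{-js}$, the set of these
vectors is covered by $\lesssim\delta^{-s}$ balls of radius $\delta$, for every
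$\delta\in(0,1]$.

An optimal trajectory is optimal for its own sequence of switches. By
Lemma~\ref{le:riccati}, it satisfies $x_{t+1}=\bar A_tx_t+\beta_t$ with
$|\beta_t|\lesssim1$. Summing a geometric series gives (a). For (b), subtract
$x^\top P_tx$ from all the functions and apply Theorem~\ref{th:packing} with $d=n$.
\end{proof}

\subsection{An ideal Oracle}

We first allow the Oracle to know $V_0$. This gives no practical method, but it
gives a bound which does not depend on the horizon.

\begin{theorem}[Upper bound]\label{th:upper}
Under Assumption~\ref{as:affine}, for every $\eps\in(0,1)$, there is an Oracle with
which TDP satisfies $V_0\leq V_0^k\leq V_0+\eps$ on $[-1,1]^n$ after at most
$C\eps^{-\gamma_s(n)}$ iterations, where $C=C(n,M,\rho,L)$. In particular
$\cN(\eps)\leq C\eps^{-\gamma_s(n)}$.
\end{theorem}

\begin{proof}
As long as this is possible, the Oracle chooses $x_0^k\in[-1,1]^n$ with
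$V_0^k(x_0^k)>V_0(x_0^k)+\eps$, and returns an optimal trajectory $(x_t^k)_t$
starting from this point. By~\eqref{eq:tight} and backward induction on $t$, we
have $\phi_t^{k+1}(x_t^k)=V_t(x_t^k)$. All the functions $\phi_0^{k+1}$ lie above
$V_0$, so the sequence $(x_0^k,\phi_0^{k+1})_k$ is $\eps$-improving. We conclude by
Lemma~\ref{le:structure}(b).
\end{proof}

\subsection{An Oracle based on linear programming}

Fix a tolerance $\eta\in(0,1)$. For $k\geq1$, we say that $x\in[-R,R]^n$ is a
\emph{witness} at time $t<T$ if
\[
 V_t^k(x)>\B_t(V_{t+1}^k)(x)+\eta .
\]
The \emph{residual Oracle} returns, for each $t$, a witness if there is one, and
the point $0$ otherwise. It returns $0$ for all $t$ when $k=0$. The algorithm
stops at the first $k\geq1$ at which no time step has a witness.

Witnesses are found by linear programming. Indeed,
\[
 V_t^k-\B_t(V_{t+1}^k)=\max_{v\in\V,\ \phi\in F_{t+1}^k}\ \min_{\phi'\in F_t^k}
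 \big(\phi'-\B_t^v(\phi)\big),
\]
and each difference on the right is affine. It thus suffices to solve at most $Mk$
linear programs in $n+1$ variables per time step. A test of this kind is used in
the relaxed dynamic programming of Lincoln and Rantzer~\cite{LR}.

\begin{theorem}[Convergence rate of TDP]\label{th:oracle}
Under Assumption~\ref{as:affine}, let $\eps\in(0,1)$ and $\eta=\eps/T$. With the
residual Oracle, TDP stops after $k\lesssim T(T/\eps)^{\gamma_s(n)}$ iterations,
and then $V_0\leq V_0^k\leq V_0+\eps$ on $[-1,1]^n$.
\end{theorem}

\begin{proof}
\step{Number of iterations.} Let $N=\lfloor C\eta^{-\gamma_s(n)}\rfloor$, with $C$
from Lemma~\ref{le:structure}, and let the algorithm run without stopping. Put
$k_t=1+(T-t)(N+1)$. We show by backward induction that, for $k\geq k_t$, the set
$F_t^k$ is constant and there is no witness at time $t$. This is clear for $t=T$.

Assume it at time $t+1$. Then $W=\B_t(V_{t+1}^k)$ does not depend on
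$k\geq k_{t+1}$. By~\eqref{eq:tight}, for these $k$, the function $\phi_t^{k+1}$
lies above $W$ and equals $W$ at $x_t^k$. The pairs $(x_t^k,\phi_t^{k+1})$ for which
$k\geq k_{t+1}$ and $x_t^k$ is a witness therefore form an $\eta$-improving
sequence, and there are at most $N$ of them. As $V_t^k$ is non-increasing in $k$,
no witness can reappear once there is none. So from iteration $k_{t+1}+N$ on, the
trial point is $0$ and the same function is selected each time. This proves the
claim at time $t$, and the algorithm stops at $k_0$ at the latest.

\step{Accuracy.} Let $(x_t,u_t,v_t)_t$ be optimal from $x_0\in[-1,1]^n$. By
Lemma~\ref{le:structure}(a) and the absence of witnesses,
\[
 V_t^k(x_t)\leq\eta+c_t^{v_t}(x_t,u_t)+V_{t+1}^k(x_{t+1}).
\]
Summing over $t$ gives $V_0^k(x_0)\leq V_0(x_0)+T\eta$.
\end{proof}

The Oracle of~\cite{ACT} is slower in the worst case, even with one time step.

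\begin{example}[Uniform draws]\label{ex:uniform}
Let $M\geq2n+1$, $T=1$, $f_0^v=0$ and $\psi=0$. Take as costs, with repetitions if
needed,
\[
 |u|^2+|x|^2+1\pm2x_j\quad(1\leq j\leq n),\qquad |u|^2+|x|^2+1-2\eps,
\]
where $x_j$ is the $j$-th coordinate of $x$. Assumption~\ref{as:affine} holds for
every $\rho$ and $L$. The last cost can be selected only at a trial point in
$[-\eps,\eps]^n$, and until then $V_0^k(0)-V_0(0)\geq2\eps$. If $(x,y)$ is uniform
on the unit sphere of $\R^{n+1}$, then $x/y$ has a bounded density. Hence accuracy
$\eps$ is reached within $k$ iterations with probability $\lesssim k\eps^n$. Uniform
draws thus need $\Omega(\eps^{-n})$ iterations, while $n\geq2\gamma_s(n)$.
\end{example}

\section{Lower bound: a problem in which every sequence of switches is needed}
\label{sec:lower}

In the example below, the switches write the base $M$ digits of a point of a grid,
and the value function is, up to a quadratic term, the weighted squared distance
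to this grid. The mesh in direction $j$ is about $\eps^{a_j}$. The constraint is
that the switch at time $t$ can move the slope by at most $\rho^t$.
Lemma~\ref{le:two}(b) shows that the digits can be ordered so as to respect it.

\begin{lemma}\label{le:digits}
Fix $d\geq1$, $M\geq2$, $s>0$, and let $\V=\{0,\dots,M-1\}$. For every small enough
$\eps>0$, there exist an integer $T\geq1$ with
$\eps^{-\gamma_s(d)}\lesssim M^T\leq\eps^{-\gamma_s(d)}$, a form
$\Phi(z)=z^\top\Gamma z$ on $\R^d$ with $\Gamma$ diagonal and positive, and vectors
$\xi_t^v$, for $0\leq t<T$ and $v\in\V$, with the following properties.
\begin{enumerate}
\item[(a)] Each $\xi_t^v$ is a non-negative multiple of a coordinate vector, and
$|\Gamma\xi_t^v|\leq M^{-t/s}$. All sums of vectors $\xi_t^{v_t}$ with distinct
times $t$ lie in $[0,1]^d$.
\item[(b)] No minimum of fewer than $M^T$ quadratic functions is within $\eps$, on
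$[-1,1]^d$, of
\[
 W(z)=\min_{v_0,\dots,v_{T-1}}\Phi\Big(z-\sum_{t}\xi_t^{v_t}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define the real number $k>0$ by $M^{-k-1}=9\eps$, and set
\[
 T_j=\lfloor a_jk\rfloor,\qquad T=T_1+\dots+T_d,\qquad
 \Gamma=\operatorname{diag}\big(9\eps M^{2T_j}\big)_{1\leq j\leq d}.
\]
Then $\gamma(d)k-d\leq T\leq\gamma(d)k$, which gives the bounds on $M^T$.

\step{Order of the digits.} A \emph{digit} is a pair $(j,i)$ with $1\leq j\leq d$
and $1\leq i\leq T_j$. Its \emph{level} is $\beta=(1-2a_j)k+i$, which lies in
$(0,k]$. For $\theta\in[0,1]$, the level is at most $(1-\theta)k$ if and only if
$i\leq(2a_j-\theta)k$. By Lemma~\ref{le:two}(b), the number of such digits is at
most
\[
 k\sum_j\min\big(a_j,(2a_j-\theta)_+\big)\leq s(1-\theta)k .
\]
In other words, for every $\beta\in[0,k]$, at most $s\beta$ digits have level at
most $\beta$. Assign the digits to the times $t=0,\dots,T-1$ by non-decreasing
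level. The digit $(j,i)$ of time $t$ then has level $\beta\geq(t+1)/s$. Let
$\xi_t^v$ be $vM^{-i}$ times the $j$-th coordinate vector. We get
\[
 |\Gamma\xi_t^v|\leq M^{-k-1+2T_j}M^{1-i}\leq M^{-\beta}\leq M^{-t/s}.
\]
The sums $\sum_t\xi_t^{v_t}$ are the $M^T$ points of the grid
$\prod_j\{0,M^{-T_j},\dots,1-M^{-T_j}\}$. As $\xi_t^0=0$, this proves (a).

\step{A quadratic function serves at most one grid point.} Multiply the $j$-th
coordinate by $M^{T_j}$. The grid becomes a set $Y\subset\mathbb{Z}^d$, the
function $W$ becomes $9\eps\operatorname{dist}(\cdot,Y)^2$, and the image of the
cube contains the ball of radius $1/2$ around each point of $Y$. Suppose that a
minimum of fewer than $M^T$ quadratic functions is within $\eps$ of $W$. One of
them, say $\phi$, attains this minimum at two distinct points $y,y'\in Y$. Put
\[
 \chi(t)=\phi\big(y+t(y'-y)\big),\qquad t_0=\frac1{2|y'-y|}\in\big(0,\tfrac12\big].
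\]
We have $\chi(0)\leq\eps$ and $\chi(1)\leq\eps$. Since $\phi\geq W-\eps$, we also
have $\chi(\pm t_0)\geq\frac94\eps-\eps>\eps$. The values at $-t_0,0,t_0$ show that
$\chi$ is not concave, and the values at $0,t_0,1$ show that it is not convex.
This is impossible for a polynomial of degree at most two, which proves (b).
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Fix $n\geq1$, $M\geq2$ and $\rho\in(0,1)$. For every small enough $\eps>0$, there is
a problem satisfying Assumption~\ref{as:affine} with $L=1$ and horizon
$T\lesssim\log(1/\eps)$, for which
\[
 \cN(\eps)=M^T\gtrsim\eps^{-\gamma_s(n)} .
\]
On this problem, whatever the Oracle and whatever the selection function with
quadratic values, TDP needs at least $M^T$ iterations to approximate $V_0$ within
$\eps$ on $[-1,1]^n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:digits} with $d=n$, and note that $M^{-t/s}=\rho^t$. Define
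$\psi(x)=|x|^2$ and
\begin{align*}
 f_t^v(x,u)&=\rho x-\rho^{t+1}\xi_t^v,\\
 c_t^v(x,u)&=|u|^2+|x|^2-|\rho x-\rho^{t+1}\xi_t^v|^2
 +\Phi(\rho^{-t}x-\xi_t^v)-\Phi(\rho^{-t}x).
\end{align*}

\step{The assumption holds.} Expanding the squares shows that the problem is
affinely switched, with $A_t=\rho I$, $B_t=0$, $Q_t=(1-\rho^2)I$ for $t<T$, and
\[
 b_t^v=-\rho^{t+1}\xi_t^v,\qquad
 g_t^v=\rho^{t+2}\xi_t^v-\rho^{-t}\Gamma\xi_t^v .
\]
Hence $G_t=0$, $P_t=I$, $\bar A_t=\rho I$ and $|b_t^v|\leq1$. The vector $g_t^v$ is
the difference of two non-negative multiples of the same coordinate vector, both of
norm at most $1$. So $|g_t^v|\leq1$.

\step{The value function.} The optimal continuous control is $0$. Along a
trajectory, $z_t=\rho^{-t}x_t$ satisfies $z_{t+1}=z_t-\xi_t^{v_t}$, and the cost at
time $t$ is $|x_t|^2-|x_{t+1}|^2+\Phi(z_{t+1})-\Phi(z_t)$. Summing over $t$ gives
\[
 V_0(x)=|x|^2-\Phi(x)+W(x).
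\]
Adding a quadratic function to $W$ does not affect Lemma~\ref{le:digits}(b), so
$\cN(\eps)\geq M^T$. Equality holds because $\F_0$ has at most $M^T$ elements.
Finally, $V_0^k$ is a minimum of at most $k$ quadratic functions.
\end{proof}

\begin{remark}
Theorems~\ref{th:upper} and~\ref{th:lower} show that the supremum of $\cN(\eps)$
over the problems satisfying Assumption~\ref{as:affine} is
$\Theta(\eps^{-\gamma_s(n)})$. On the example, the residual Oracle is optimal up to
a factor $O(\log^{1+\gamma_s(n)}(1/\eps))$. The example depends on $\eps$, and it
uses time-dependent data and a switched linear cost $g_t^v$. The lower bound
concerns the representation of $V_0$ on a cube. It says nothing about the cost of
computing $V_0$ at one point by other means.
\end{remark}

\section{Switching the quadratic terms: the pure homogeneous case}
\label{sec:homogeneous}

We now take $n\geq2$ and consider the framework of~\cite[\S5.1]{ACT} with a single
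final form:
\[
 f_t^v(x,u)=A_t^vx+B_t^vu,\qquad c_t^v(x,u)=x^\top Q_t^vx+u^\top D_t^vu,\qquad
 \psi(x)=x^\top Q_Tx,
\]
where $Q_t^v\succeq0$, $Q_T\succeq0$ and $D_t^v\succ0$. Once a sequence
$w\in\V^T$ is frozen, the problem is a classical linear-quadratic one. Its cost
from time $t$ is a form $x^\top P_t^wx$ with $P_t^w\succeq0$, and
$V_0(x)=\min_wx^\top P_0^wx$.

\begin{assumption}\label{as:homogeneous}
For every $w\in\V^T$, we have $\|P_t^w\|\leq L$ for all $t$, and the optimal
trajectories for the frozen sequence $w$ satisfy $|x_{t+j}|\leq L\rho^j|x_t|$.
\end{assumption}

Let $\cN_{\mathrm h}(\eps)$ be the least number of quadratic forms whose minimum is
within $\eps$ of $V_0$ on the unit sphere. Costs now decay like $\rho^{2t}$, so the
curse of complexity has exponent $s=\log M/(2\log(1/\rho))$. We use this value of
$s$ in the present section.

\begin{theorem}\label{th:homogeneous}
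Fix $n\geq2$, $M\geq2$, $\rho\in(0,1)$ and $L\geq L_0(n,\rho)$, where $L_0$ is large
enough. For every small enough $\eps>0$,
\[
 \eps^{-\gamma_s(n-1)}\ \lesssim\ \sup\cN_{\mathrm h}(\eps)\ \lesssim\
 \eps^{-\gamma_s(n(n+1)/2-1)},
\]
the supremum being over all problems satisfying Assumption~\ref{as:homogeneous}. In
particular, the worst-case exponent is smaller than $s$ in every dimension, and it
tends to $s$ as $n\to\infty$.
\end{theorem}

\begin{proof}
\step{Upper bound.} Let $w$ and $w'$ have the same first $j$ switches. Starting
from $x$, use for $w$ the first $j$ controls that are optimal for $w'$, which lead
to a state $x_j$, and continue optimally. As costs are non-negative,
\[
 x^\top P_0^wx\leq x^\top P_0^{w'}x+L|x_j|^2\leq x^\top P_0^{w'}x+L^3\rho^{2j}|x|^2 .
\]
By symmetry $\|P_0^w-P_0^{w'}\|\leq L^3\rho^{2j}$. The matrices $P_0^w$ are thus
covered by $\lesssim\delta^{-s}$ balls of radius $\delta$, for every
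$\delta\in(0,1]$.

Select forms one at a time. As long as the minimum of the selected forms exceeds
$V_0+\eps$ at some unit vector $x$, add a form $P_0^w$ that is optimal at $x$. The
resulting sequence is $\eps$-improving. Now
$x^\top Px=\operatorname{tr}(PX)+\operatorname{tr}(P)/n$, where $X=xx^\top-I/n$ lies
in the unit ball of the space of traceless symmetric matrices, endowed with the
Frobenius norm. This space has dimension $n(n+1)/2-1$. The right-hand side is affine
in $X$, and its slope is the orthogonal projection of $P$ on that space.
Theorem~\ref{th:packing} gives the bound.

\step{Lower bound.} Apply Lemma~\ref{le:digits} with $d=n-1$ and accuracy $n\eps$.
Here $M^{-t/s}=\rho^{2t}$. Write $x=(z,y)\in\R^d\times\R$, set $r=1+1/(1-\rho^2)$,
and define $\psi(z,y)=|z|^2$ and
\begin{align*}
 f_t^v(x,u)&=\rho\,(z-y\xi_t^v,\ y),\\
 c_t^v(x,u)&=|u|^2+|z|^2-\rho^2|z-y\xi_t^v|^2
 +\rho^{-2t}\big(\Phi(z-y\xi_t^v)-\Phi(z)\big)+ry^2 .
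\end{align*}
The state cost has the form $(1-\rho^2)|z|^2+2y\ps{g}{z}+r'y^2$, with $|g|\leq1$ and
$|r'-r|\leq1$. It is therefore non-negative, with coefficients bounded in terms of
$\rho$. By Lemma~\ref{le:digits}(a), $|x_{t+j}|\leq(1+\sqrt d)\rho^j|x_t|$ for every
sequence of switches. So Assumption~\ref{as:homogeneous} holds with some
$L_0(n,\rho)$. The costs telescope as in Theorem~\ref{th:lower}, and
\[
 V_0(z,1)=|z|^2-\Phi(z)+r\sum_{t<T}\rho^{2t}+W(z).
\]
By homogeneity, accuracy $\eps$ on the sphere gives accuracy $n\eps$ on
$[-1,1]^d\times\{1\}$. Lemma~\ref{le:digits}(b) gives
$\cN_{\mathrm h}(\eps)\geq M^T$. The last assertion of the theorem follows from
Lemma~\ref{le:gamma}.
\end{proof}

\section*{Conclusion}

For stable affinely switched problems in fixed dimension, the worst-case number of
quadratic functions needed for accuracy $\eps$ has order $\eps^{-\gamma_s(n)}$. This
is also the best worst-case number of iterations that Tropical Dynamic Programming
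can achieve for uniform approximation on a cube. The selection function
of~\cite{ACT} is already good enough to reach it. The room for improvement lies in
the Oracle, and linear programming recovers the optimal exponent at the price of a
polynomial factor in the horizon.

Two questions are left open. When the switch acts on the quadratic terms, the bounds
of Theorem~\ref{th:homogeneous} differ, and we do not claim that either is sharp in
general. For time-invariant data our upper bounds apply, but we do not know whether
they can be lowered.

\begin{thebibliography}{99}

\bibitem{ACT} M.~Akian, J.-P.~Chancelier and B.~Tran.
A stochastic algorithm for deterministic multistage optimization problems.
arXiv:1810.12870, 2018.

\bibitem{ACT2} M.~Akian, J.-P.~Chancelier and B.~Tran.
Tropical Dynamic Programming for Lipschitz multistage stochastic programming.
arXiv:2010.10619, 2020.

\bibitem{AAFM} R.~Arya, S.~Arya, G.~D.~da Fonseca and D.~M.~Mount.
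Optimal bound on the combinatorial complexity of approximating polytopes.
\emph{ACM Transactions on Algorithms}, 18(4), 2022. arXiv:1910.14459.

\bibitem{BI} E.~M.~Bronshteyn and L.~D.~Ivanov.
The approximation of convex sets by polyhedra.
\emph{Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem{Du} R.~M.~Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{GMQ} S.~Gaubert, W.~M.~McEneaney and Z.~Qu.
Curse of dimensionality reduction in max-plus based approximation methods:
theoretical estimates and improved pruning algorithms.
In \emph{50th IEEE Conference on Decision and Control}, 2011. arXiv:1109.5241.

\bibitem{Jo} F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204.
Interscience, 1948.

\bibitem{Ka1} G.~K.~Kamenev.
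Efficient algorithms for approximation of nonsmooth convex bodies.
\emph{Computational Mathematics and Mathematical Physics}, 39(3):423--427, 1999.

\bibitem{Ka2} G.~K.~Kamenev.
On the approximation properties of nonsmooth convex disks.
\emph{Computational Mathematics and Mathematical Physics}, 40, 2000.

\bibitem{LR} B.~Lincoln and A.~Rantzer.
Relaxing dynamic programming.
\emph{IEEE Transactions on Automatic Control}, 51(8):1249--1260, 2006.

\bibitem{Mc} W.~M.~McEneaney.
A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs.
\emph{SIAM Journal on Control and Optimization}, 46(4):1239--1276, 2007.

\bibitem{Mi} G.~J.~Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem{QuSICON} Z.~Qu.
Contraction of Riccati flows applied to the convergence analysis of a max-plus
curse-of-dimensionality-free method.
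\emph{SIAM Journal on Control and Optimization}, 52, 2014. arXiv:1301.4777.

\bibitem{QuCDC} Z.~Qu.
A max-plus based randomized algorithm for solving a class of HJB PDEs.
In \emph{53rd IEEE Conference on Decision and Control}, pages 1575--1580, 2014.

\bibitem{ZHA} W.~Zhang, J.~Hu and A.~Abate.
On the value functions of the discrete-time switched LQR problem.
\emph{IEEE Transactions on Automatic Control}, 54(11), 2009.

\end{thebibliography}

\appendix
\section{Riccati equation with affine terms}

For completeness, we give the standard computation used in
Lemma~\ref{le:structure}.

\begin{lemma}\label{le:riccati}
Consider an affinely switched problem. Let
$\phi(y)=y^\top P_{t+1}y+2\ps{p}{y}+\phi(0)$ and $H_t=(I+G_tP_{t+1})^{-1}$. Then
\[
 \B_t^v(\phi)(x)=x^\top P_tx
 +2\big\langle g_t^v+\bar A_t^\top(P_{t+1}b_t^v+p),\,x\big\rangle+\B_t^v(\phi)(0).
\]
The optimal next state is $\bar A_tx+H_t(b_t^v-G_tp)$, and
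$\|H_t\|\leq1+\|G_t\|\,\|P_{t+1}\|$.
\end{lemma}

\begin{proof}
We drop the indices and write $P=P_{t+1}$, which is positive semidefinite by
backward induction. The identity
$H=I-G^{1/2}(I+G^{1/2}PG^{1/2})^{-1}G^{1/2}P$ shows that $H$ exists and gives the
bound on its norm. The minimization in $u$ is strictly convex. With $y=Ax+Bu+b$, its
optimality condition is $Du+B^\top(Py+p)=0$. Hence $y=Ax+b-G(Py+p)$, that is,
$y=H(Ax+b-Gp)$. Half the gradient of $\B_t^v(\phi)$ at $x$ is $Qx+g+A^\top(Py+p)$.
Since $PH=H^\top P$ and $I-PHG=H^\top$, it equals
$(Q+A^\top P\bar A)x+g+\bar A^\top(Pb+p)$, which is the stated formula.
\end{proof}

\end{document}
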